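# Learning Horn Sentences with Logarithmically Many Non-Horn Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many non-Horn clauses can be added to a Horn sentence before it ceases to be learnable. Let $B$ be the product, over the non-Horn clauses of a CNF sentence, of their numbers of positive literals. We give a deterministic algorithm that exactly identifies every CNF sentence with $m$ clauses and $n$ variables, from equivalence and membership queries, in time polynomial in $m$, $n$ and $B$. In particular, an arbitrary Horn sentence together with $O(\log n)$ clauses having two positive literals each is learnable in polynomial time. If local pseudorandom generators with polynomial stretch exist, then no superpolynomial bound on $B$ permits polynomial-time learning, however it is divided among the clauses.

**Keywords.** Horn sentences, quasi-Horn formulas, equivalence queries, membership queries, exact identification, fixed-parameter learning

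## 1. The problem

Angluin, Frazier and Pitt (1992) proved that propositional Horn sentences can be exactly identified in polynomial time from equivalence and membership queries. They also noted that *2-quasi-Horn* formulas, whose clauses may have two positive literals, are as hard to learn as general CNF formulas. From this they concluded that Horn sentences lie at the edge of efficient learnability, unless CNF formulas are learnable too.

The usual reduction replaces each variable by two and adds a clause saying that one of the two is true. It therefore spends a non-Horn clause on every variable, and says nothing about a large Horn theory with a handful of disjunctive rules. How many such rules can a learner tolerate? We have not found this question posed.

Several results lie nearby. Blum and Rudich (1995) learn, in dual form, conjunctions of $O(\log n)$ arbitrary clauses with no Horn part. Bshouty (1995) learns monotone DNF formulas with a constant number of arbitrary terms added, which corresponds to a Horn part with no positive literals. Hermo and Ozaki (2020) go beyond Horn sentences to multivalued dependency formulas, in which each implication mentions every variable.

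The closest work is that of Blum, Koudijs, Ozaki and Touileb (2023), who adapt the Horn algorithm to targets that are not Horn. Their bound is polynomial in the size of the target's Horn envelope and in the number of negative examples that are intersections of positive ones. The single clause $b\vee c$ already has $2^{n-2}$ such examples.

Suppose that the target has $m$ clauses over $n$ variables. Let $k$ of them be non-Horn, with $p_1,\dots,p_k$ positive literals, and put
$$B=p_1p_2\cdots p_k .$$
This is the number of ways to strengthen the target to a Horn sentence by keeping one positive literal in each non-Horn clause (see Selman & Kautz, 1996).

Our main result is an algorithm, LADDER, that exactly identifies the target in time polynomial in $m$, $n$ and $B$. It is told none of $m$, $k$ and the $p_i$, and clauses may have any number of negative literals. Its hypotheses are disjunctions of Horn sentences. For 2-quasi-Horn targets it takes time $9^k\,\mathrm{poly}(m,n)$, whereas guessing the positive literals takes time $n^{O(k)}\,\mathrm{poly}(m)$.

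Under a standard cryptographic assumption, $B$ is the right measure. Sentences with $k$ non-Horn clauses of at most $p$ positive literals each, where $2\le p\le n$, are then learnable in polynomial time if and only if
$$k\log p=O(\log n).$$
The lower bound holds even for PAC learning with membership queries and arbitrary circuits as hypotheses.

Section 2 introduces ladders, the combinatorial objects on which the algorithm rests. Section 3 describes the algorithm, and Section 4 analyzes it. Section 5 proves the lower bound, and Section 6 lists what remains open.

## 2. Preliminaries

### 2.1. Clauses and examples

Let $V$ be a set of $n$ variables. An *example* is identified with the set of variables that it makes true. Logarithms are to base 2.

**Definition 1.** *A* clause *is an implication* $\bigwedge A\Rightarrow\bigvee P$ *with* $A,P\subseteq V$. *An example* $x$ violates *it if* $A\subseteq x$ *and* $P\cap x=\emptyset$. *The clause is* Horn *if* $|P|\le 1$. *A* sentence *is a conjunction of clauses.*

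We write **F** for an empty disjunction.

**Proposition 1.** *Let $C$ be a clause.*

1. *If $x$ and $y$ violate $C$, so does $x\cap y$.*
2. *If $x$ and $z$ violate $C$ and $x\subseteq y\subseteq z$, then $y$ violates $C$.*
3. *If $C$ is Horn and $x$ and $y$ satisfy $C$, so does $x\cap y$.*

**Proof:** The first two statements are immediate. For the third, suppose that $x\cap y$ violates $C$. Then $x$ and $y$ both contain $A$, and since $|P|\le 1$ one of them is disjoint from $P$. □

Fix a target sentence $\varphi_*$ with $m$ clauses. Its non-Horn clauses are $C_i=(\bigwedge A_i\Rightarrow\bigvee P_i)$ for $1\le i\le k$, with $p_i=|P_i|\ge 2$. An example is *positive* if it satisfies $\varphi_*$, and *negative* otherwise.

**Definition 2.** *An example is* admissible *if it is the intersection of one or more positive examples.*

**Lemma 1.** *The intersection of two admissible examples is admissible. An admissible example is negative if and only if it violates one of $C_1,\dots,C_k$.*

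**Proof:** The first claim holds by definition. By Proposition 1(3), an admissible example satisfies every Horn clause of $\varphi_*$. □

### 2.2. Ladders

**Definition 3.** *A* ladder *of* height $t$ *is a sequence* $c=(c_0,\dots,c_{2t})$ *of admissible examples with* $c_0\subseteq\dots\subseteq c_{2t}$, *in which* $c_j$ *is positive exactly when* $j$ *is even. Its* top *is* $c_{2t}$. *For an example* $u$, *we write* $c\cap u$ *for* $(c_0\cap u,\dots,c_{2t}\cap u)$.

If $c$ is a ladder and $u$ is admissible, then $2t+1$ membership queries decide whether $c\cap u$ is a ladder. Alternation along chains also underlies the work of Takimoto, Sakai and Maruoka (2000), who learn functions with a constant number of alternations. Here the number of alternations is unbounded, and we must avoid paying a factor of $n$ for each one.

**Lemma 2.** *Every ladder has height at most $k$.*

**Proof:** Each negative member of a ladder violates some $C_i$, by Lemma 1. No two violate the same clause, since by Proposition 1(2) a positive member between them would violate it too. □

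**Definition 4.** *A set* $T$ supports *a ladder* $c$ *if* $T$ *is contained in the top of* $c$, *and* $c\cap u$ *is a ladder for every admissible* $u\supseteq T$. *The* support number $Q$ *of* $\varphi_*$ *is the least size of a nonempty family of sets that contains a support for every ladder.*

The next lemma shows that a support need not record the order in which the clauses are violated along the ladder.

**Lemma 3.** *We have $Q\le\prod_{i=1}^k(p_i+1)\le B^{\log 3}$. Also, if $C_1,\dots,C_k$ together mention only $j$ variables, then $Q\le 2^j$.*

**Proof:** Let $c$ be a ladder. For each $i$ define a subset $T_i$ of its top as follows. If the top does not contain $A_i$, let $T_i=\emptyset$. Otherwise the top, being positive, meets $P_i$. Take the first member of $c$ that meets $P_i$, choose $z_i\in P_i$ in that member, and let $T_i=A_i\cup\{z_i\}$.

Let $u\supseteq T_i$. We claim that for every $l$, the example $c_l\cap u$ violates $C_i$ if and only if $c_l$ does.

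- In the first case, neither example contains $A_i$.
- In the second case $A_i\subseteq u$, so $c_l\cap u$ contains $A_i$ if and only if $c_l$ does. Moreover, every $c_l$ that meets $P_i$ contains $z_i$, and $z_i\in u$. So $c_l\cap u$ meets $P_i$ if and only if $c_l$ does.

By Lemma 1, it follows that $T_1\cup\dots\cup T_k$ supports $c$. There are at most $p_i+1$ possibilities for $T_i$, and $p+1\le p^{\log 3}$ for $p\ge2$.

For the last statement, let $J$ be the set of variables mentioned, and let $T$ be the intersection of $J$ with the top of $c$. If $u\supseteq T$, then $c_l\cap u$ agrees with $c_l$ on $J$ for every $l$. By Lemma 1, $T$ supports $c$. □

### 2.3. The learning protocol

A *membership query* asks whether a given example is positive. An *equivalence query* proposes a hypothesis. The answer is "yes" if the hypothesis is equivalent to $\varphi_*$, and otherwise is an adversarially chosen example on which the two differ. The learner *exactly identifies* the target when it receives "yes."

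In Section 5 we use PAC learning with membership queries. There the learner has random labeled examples in place of equivalence queries. With probability at least $3/4$, it must output a circuit whose error is at most $1/4$. An exact learner that makes $E$ equivalence queries yields such a learner, using $O(E\log (2E))$ random examples (Angluin, 1988).

## 3. The algorithm LADDER

### 3.1. Two unsuccessful approaches

Suppose that the target is 2-quasi-Horn. If we knew one positive literal from each non-Horn clause, we could fix these $k$ variables in all possible ways and learn $2^k$ Horn sentences. But trying every set of $k$ variables costs about $n^k$. Nor can we count on finding them by changing one bit of an example at a time. The Horn part may tie many other variables to each of them, so that every such change gives a negative example.

A second approach lets the examples show where to split. Run a Horn learner on the examples above some positive example $u$. If it finds positive examples whose intersection $w$ is negative, withdraw everything above $w$ from that learner. Start new learners at positive examples above $w$ as they appear. This produces a tree of depth up to $k$ with polynomial branching, and again $n^{\Theta(k)}$ is the bound one gets.

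To keep the number of learners small, we might merge two starting points whenever their intersection is positive. Consider the target
$$(a\Rightarrow b\vee c)\wedge(d\Rightarrow e\vee f).$$
The learner at $\emptyset$ gives up the examples above $\{a\}$ and $\{d\}$, and new learners start at $\{a,b\}$ and $\{d,e\}$. These two points have the positive intersection $\emptyset$. Merging them returns us to the beginning, and the same counterexamples can recur forever.

The remedy is to store with each starting point the ladder by which it was reached. An intersection is accepted only if the whole ladder survives it.

### 3.2. Description of LADDER

For a set $Y$ of examples, let
$$\mathrm{cl}_Y(s)=\bigcap\{y\in Y: s\subseteq y\}.$$
If no member of $Y$ contains $s$, let $\mathrm{cl}_Y(s)=V\cup\{\mathbf F\}$, which is contained in no example. The set $\mathrm{cl}_Y(s)$ can only shrink when $s$ shrinks or $Y$ grows.

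The algorithm maintains a collection of *cells*. A cell consists of:

- a fixed ladder, whose top and height are also called the top and height of the cell;
- a set $W$ of negative examples, called *exits*;
- a set $Y$ of positive examples;
- a sequence $S=(s_1,s_2,\dots)$ of negative examples.

The *region* of a cell consists of the examples that contain its top and contain none of its exits. The cell *accepts* $x$ if $x$ is in its region and, for every $i$,
$$s_i\subseteq x\quad\text{implies}\quad \mathrm{cl}_Y(s_i)\subseteq x .$$
These conditions form a Horn sentence. The hypothesis is the disjunction of these sentences over all cells.

The algorithm appears in Figure 1. REFINE is the refinement step of Angluin, Frazier and Pitt, with consequents computed from stored positive examples as in Arias and Balcázar (2011). Detecting a non-Horn target by a negative intersection of positive examples, as CHECK does, follows Blum et al. (2023). Every test of whether an example is positive or negative is a membership query.

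```
 1  Start with no cells
 2  UNTIL the equivalence query is answered "yes" DO
 3     let x be the counterexample
 4     IF some cell Γ accepts x                      /* x is negative */
 5        THEN REFINE(Γ, x); CHECK(Γ)
 6     ELSE IF x is in the region of some cell Γ     /* x is positive */
 7        THEN add x to the set Y of Γ; CHECK(Γ)
 8     ELSE OPEN(x)                                  /* x is positive */

    REFINE(Γ, x)
 9  FOR i = 1, ..., |S| in order, skipping each i with s_i ⊆ x
10     IF s_i ∩ x is positive THEN add it to Y
11     ELSE replace s_i by s_i ∩ x and RETURN
12  append x to S

    CHECK(Γ)
13  WHILE some i < j have s_i ⊈ s_j and s_i ∩ s_j negative
14     replace s_i by s_i ∩ s_j
15  IF some cl_Y(s_i) is a negative example w THEN
16     WHILE some w' in W has w ⊈ w' and w ∩ w' negative
17        replace w by w ∩ w'
18     add w to W, and make Y and S empty

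    OPEN(x)
19  IF x contains the top of no cell THEN let c = (x)
20  ELSE take a highest cell whose top is contained in x,
21     and an exit w of that cell with w ⊆ x;
22     let c be the ladder of that cell followed by w and x
23  WHILE some cell of the same height as c has a top u such that
          the top of c is not contained in u, and c ∩ u is a ladder
24     replace c by c ∩ u
25  create a cell with ladder c and with W, Y and S empty
```

*Figure 1.* The algorithm LADDER. Ties are broken in any fixed way.

### 3.3. An example run of LADDER

Let $V=\{a,b,c,d,e\}$, and let the target be $a\Rightarrow b\vee c$. We write $abd$ for $\{a,b,d\}$.

Suppose that the first counterexample is $\emptyset$. It opens a cell with ladder $(\emptyset)$, which accepts everything. The negative counterexample $a$ gives this cell the rule $a\Rightarrow\mathbf F$. The positive counterexample $abd$ weakens the rule to $a\Rightarrow b\wedge d$.

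After the positive counterexample $ac$ we have $\mathrm{cl}_Y(a)=a$, which is negative. So $a$ becomes an exit, and the hypothesis is $\neg a$.

Now $abd$ is a counterexample again. It lies in no region, and opens a cell with ladder $(\emptyset,a,abd)$. The next counterexample $abe$ yields the ladder $(\emptyset,a,abe)$. This survives intersection with $abd$, so the new cell has ladder $(\emptyset,a,ab)$.

Finally $ac$ yields $(\emptyset,a,ac)$. Intersecting with $abd$ or $ab$ would make the top negative, so this ladder is kept unchanged. The hypothesis
$$\neg a\ \vee\ (a\wedge b\wedge d)\ \vee\ (a\wedge b)\ \vee\ (a\wedge c)$$
is equivalent to the target.

## 4. Correctness and running time

The algorithm stops only on the answer "yes," so it suffices to bound its work. We bound, in turn, the counterexamples that a cell receives between exits, the exits of a cell, and the number of cells.

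**Lemma 4.** *The following hold for every cell at all times.*

1. *Its region is closed under intersection.*
2. *The members of $Y$ are positive, the members of $S$ are negative, and all lie in its region.*
3. *Its exits are admissible, are negative, and contain its top.*

*Moreover, OPEN is well defined, and its sequence $c$ is always a ladder.*

**Proof:** Statement 1 follows from the definition of a region.

A counterexample is passed to a cell only if it lies in the cell's region. Every member of $Y$ or $S$ is an intersection of such counterexamples, and has the stated classification. The region changes only in line 18, where $Y$ and $S$ are emptied. This proves statement 2.

The example $w$ in line 15 is an intersection of members of $Y$. It is therefore admissible and lies in the region. By induction, line 17 keeps it admissible, negative and above the top. This proves statement 3.

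In line 20, $x$ contains the top of the chosen cell but is outside its region, so the exit required in line 21 exists. Since $x$ is positive, statement 3 shows that line 22 produces a ladder. Line 24 replaces it only by a ladder. □

The next lemma plays the part of Lemma 5 of Angluin, Frazier and Pitt (1992). It is stated without reference to clauses, and holds for any target.

**Lemma 5.** *In every cell, $\mathrm{cl}_Y(s_i\cap s_j)\subseteq s_j$ whenever $i<j$.*

**Proof:** The statement is vacuous when $S$ is empty. For a given pair $i<j$, it is preserved when $Y$ grows or $s_i$ shrinks. It remains to consider the steps that create or shrink $s_j$.

Suppose that REFINE passes over an index $i$ without returning. Then
$$\mathrm{cl}_Y(s_i\cap x)\subseteq x. \tag{1}$$
Indeed, if $s_i\subseteq x$, then (1) holds because the cell accepted $x$. Otherwise $s_i\cap x$ has been added to $Y$.

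If $x$ is appended in line 12, then (1) is the required statement. If $s_j$ is replaced by $s_j\cap x$ in line 11, then for each $i<j$,
$$\mathrm{cl}_Y(s_i\cap s_j\cap x)\subseteq \mathrm{cl}_Y(s_i\cap s_j)\cap \mathrm{cl}_Y(s_i\cap x)\subseteq s_j\cap x .$$
Finally, suppose that line 14 replaces $s_j$ by $s_j\cap s_l$ for some $l>j$. The same calculation applies with $s_l$ in place of $x$, since (1) is then the inductive hypothesis for the pair $i<l$. □

A *round* of a cell is a period that begins with $Y$ and $S$ empty and lasts until line 18 is next executed for that cell, or until the algorithm stops.

**Lemma 6.** *A cell receives at most $2(m+1)(n+1)$ counterexamples in one round.*

**Proof:** We first show that $|S|\le m$ whenever CHECK finishes without adding an exit. Otherwise two members $s_i$ and $s_j$, with $i<j$, violate the same clause $C$ of the target. Then $s_i\cap s_j$ is negative by Proposition 1(1). Since the loop of line 13 has stopped, $s_i\subseteq s_j$. Lemma 5 gives
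$$s_i\subseteq \mathrm{cl}_Y(s_i)\subseteq s_j .$$
Thus $\mathrm{cl}_Y(s_i)$ is an example, and it violates $C$ by Proposition 1(2). The test in line 15 would have succeeded.

It follows that at most $m+1$ positions of $S$ are created in a round. Give position $i$ the weight $|s_i|+|\mathrm{cl}_Y(s_i)|$. This lies between $0$ and $2n+1$, and never increases during the round.

A negative counterexample either creates a position or strictly shrinks some $s_i$. A positive counterexample $x$ is in the region but is not accepted. So $s_i\subseteq x$ and $\mathrm{cl}_Y(s_i)\not\subseteq x$ for some $i$, and adding $x$ to $Y$ strictly shrinks $\mathrm{cl}_Y(s_i)$. Each position therefore accounts for at most $2n+2$ counterexamples. □

**Lemma 7.** *A cell has at most $k(n+1)$ exits.*

**Proof:** By Lemmas 1 and 4, each exit violates some $C_i$. Suppose that two exits $w'$ and $w$ violate the same $C_i$, with $w$ added later. Then $w\cap w'$ is negative. Since the loop of line 16 stopped at $w$, we have $w\subseteq w'$.

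The example with which that loop began was in the region, so it did not contain $w'$. It did contain $w$, and hence $w\ne w'$. The exits that violate $C_i$ thus form a strictly decreasing sequence of subsets of $V$, and there are at most $n+1$ of them. □

**Lemma 8.** *At most $R=(k+1)(n+1)Q$ cells are created.*

**Proof:** Fix a family of $Q$ sets as in Definition 4. Assign to each cell a member of the family that supports its ladder. This assignment is used only in the analysis.

Consider two cells with the same height and the same assigned set $T$. Let $u$ be the top of the earlier one. Let $c$ be the ladder of the later one, and $v$ its top. The example $u$ is admissible and contains $T$, so $c\cap u$ is a ladder. Since the loop of line 23 stopped at $c$, we have $v\subseteq u$.

Let $x$ be the counterexample that opened the later cell. By lines 19–22, $c$ is higher than every earlier cell whose top is contained in $x$. Hence $u\not\subseteq x$. But $v\subseteq x$, so $v\ne u$.

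The tops of the cells with a given height and a given assigned set therefore strictly decrease, and there are at most $n+1$ such cells. By Lemma 2 there are at most $k+1$ heights. □

**Theorem 1.** *LADDER exactly identifies every sentence with $m$ clauses over $n$ variables. If the sentence has $k$ non-Horn clauses and support number $Q$, the algorithm makes $O(Q(k+1)^2mn^3)$ equivalence queries. Its running time and its number of membership queries are at most $Q^2\,\mathrm{poly}(m,n)$, and hence at most $B^{2\log 3}\,\mathrm{poly}(m,n)$.*

**Proof:** Each counterexample either creates a cell or is received by one cell. By Lemmas 6, 7 and 8, the number of counterexamples is at most
$$R+R\cdot\bigl(k(n+1)+1\bigr)\cdot 2(m+1)(n+1).$$

Since $k\le m$, each cell has size polynomial in $m$ and $n$. Writing the hypothesis and locating a cell for a counterexample therefore take time $R\,\mathrm{poly}(m,n)$.

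Each pass through a WHILE loop strictly shrinks a member of $S$, the example $w$, or the top of $c$. So REFINE and CHECK take time $\mathrm{poly}(m,n)$. OPEN scans at most $R$ cells at most $n+1$ times, with at most $2k+1$ membership queries for each cell scanned.

Thus each of the $Q\,\mathrm{poly}(m,n)$ iterations takes time $Q\,\mathrm{poly}(m,n)$. The bound in terms of $B$ follows from Lemma 3. □

Together with Lemma 3, this gives the following.

**Corollary 1.** *The conjunction of an arbitrary Horn sentence with any one of the following is exactly identifiable in polynomial time:*

1. *$O(\log n)$ clauses, each with a bounded number of positive literals;*
2. *$O(\log n/\log\log n)$ clauses, each with $(\log n)^{O(1)}$ positive literals;*
3. *a bounded number of arbitrary clauses;*
4. *an arbitrary Boolean function of an unknown set of $O(\log n)$ variables.*

For the last case, note that a function of $O(\log n)$ variables has a CNF representation with polynomially many clauses.

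## 5. Limits on improving the algorithm

A learner whose hypotheses are disjunctions of Horn sentences must sometimes pay for $B$. Take disjoint blocks of $p_1,\dots,p_k$ variables, and require exactly one true variable in each block. The resulting $B$ models have pairwise negative intersections, so $B$ disjuncts are needed.

We now show that other hypotheses do not help. Some assumption is necessary, since CNF formulas are PAC-learnable if P = NP.

**Assumption 1.** *There are a constant $d$ and functions $G_\lambda:\{0,1\}^\lambda\to\{0,1\}^{\lambda^2}$ with the following properties. Each output bit depends on at most $d$ input bits. No family of polynomial-size circuits distinguishes the output on a uniform seed from a uniform string with non-negligible advantage.*

This is the assumption of a local pseudorandom generator with polynomial stretch (Ishai, Kushilevitz, Ostrovsky & Sahai, 2008; Jain, Lin & Sahai, 2021). Any stretch $\lambda^{1+\varepsilon}$ gives stretch $\lambda^2$ after a constant number of compositions.

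The construction below uses three known ideas. The first is the tree of generators of Goldreich, Goldwasser and Micali (1986). The second is to treat a pseudorandom string as a truth table, so that membership queries merely read its entries (Kharitonov, 1993). The third is the encoding of seed lookups by conjunctions, due to Daniely and Vardi (2021). In our setting the non-Horn clauses are needed only to choose an index into the table. Horn clauses do everything else.

**Lemma 9.** *Suppose that Assumption 1 holds, and fix an integer $t\ge1$. Let $\lambda$ be a power of 2, and let $L=t\log\lambda$. There are functions $F_\rho:\{0,1\}^L\to\{0,1\}$, indexed by $\rho\in\{0,1\}^\lambda$, with the following properties.*

1. *For uniform $\rho$, the truth table of $F_\rho$ is pseudorandom against circuits of size polynomial in $\lambda$.*
2. *Let $L=r_1+\dots+r_k$ with $1\le r_j\le\log\lambda$. There are distinct examples $x(i)$, for $i\in\{0,1\}^L$, that do not depend on $\rho$, and there are sentences $\varphi_\rho$ whose models are exactly the $x(i)$ with $F_\rho(i)=1$. Each $\varphi_\rho$ has $O(\lambda^3)$ variables and clauses. Its non-Horn clauses have $2^{r_1},\dots,2^{r_k}$ positive literals.*

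**Proof:** Divide the output of $G_\lambda$ into $\lambda$ blocks of $\lambda$ bits. Read an index $i$ as a sequence $(i_1,\dots,i_t)$ of block numbers. Let $\rho^{(0)}=\rho$, and let $\rho^{(j)}$ be block $i_j$ of $G_\lambda(\rho^{(j-1)})$. Define $F_\rho(i)$ to be the first bit of $\rho^{(t)}$.

The truth table is produced by a tree of fewer than $\lambda^t$ applications of $G_\lambda$. Replace their outputs by uniform strings one at a time, starting from the root. There are polynomially many steps, each of which changes a distinguisher's acceptance probability negligibly. This proves statement 1.

Let $D=d^t$, a constant. Tracing dependencies back through the $t$ applications gives
$$F_\rho(i)=\Phi_i\bigl(\rho_{a_1(i)},\dots,\rho_{a_D(i)}\bigr),$$
where the positions $a_j(i)$ and the predicate $\Phi_i$ do not depend on $\rho$. They are determined by a constant number of lookups in the description of $G_\lambda$, a table with $\lambda^2$ entries of $O(\log\lambda)$ bits.

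Hence there is a circuit of $O(\lambda^3)$ binary gates, independent of $\rho$, that on input $i$ computes the following bits:

- $e_{j,a}$, which is 1 exactly when $a_j(i)\ne a$, for $j\le D$ and $a\le\lambda$;
- $o_b$, which is 1 exactly when $\Phi_i(b)=0$, for $b\in\{0,1\}^D$.

For each wire $g$ of this circuit, including its inputs, introduce variables $g^0$ and $g^1$ and the clause $g^0\wedge g^1\Rightarrow\mathbf F$. For each gate $g=\gamma(h_1,h_2)$ and all bits $\alpha,\beta$, add the clause
$$h_1^{\alpha}\wedge h_2^{\beta}\Rightarrow g^{\gamma(\alpha,\beta)}.$$

Divide the $L$ input wires into groups of sizes $r_1,\dots,r_k$. For a group $g_1,\dots,g_r$, introduce a fresh variable $\sigma_v$ for each $v\in\{0,1\}^r$. Add the Horn clauses $\sigma_v\Rightarrow g_l^{v_l}$ for $l\le r$, and the single non-Horn clause $\bigvee_v\sigma_v$.

In a model of these clauses, exactly one variable $\sigma_v$ of each group is true, since two would force both variables of some wire. The true ones spell an index $i$. The gate clauses force the variable for each wire's value on $i$ to be true, and the other variable of that wire is then false. Conversely, this assignment is a model. So there is exactly one model $x(i)$ for each $i$.

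Finally, for each $b\in\{0,1\}^D$ add the Horn clause
$$o_b^1\wedge\bigwedge_{j\le D}\ \bigwedge_{a:\,\rho_a\ne b_j}e_{j,a}^1\ \Rightarrow\ \mathbf F .$$
On $x(i)$, the inner conjunction is true exactly when $\rho_{a_j(i)}=b_j$. Thus $x(i)$ violates one of these clauses exactly when $F_\rho(i)=0$. The size bounds follow from the construction. □

**Lemma 10.** *In the setting of Lemma 9, consider a learner that runs in time polynomial in $\lambda$ and uses at most $\lambda^t/10$ random examples and membership queries in all. For all sufficiently large $\lambda$ and every choice of $r_1,\dots,r_k$, it fails to PAC-learn some $\varphi_\rho$ under the uniform distribution on the examples $x(i)$.*

**Proof:** Suppose that it succeeds for infinitely many $\lambda$, and let $N=\lambda^t$. We build a nonuniform distinguisher for strings $Z\in\{0,1\}^N$. It runs the learner within the stated bounds, labeling $x(i)$ by $Z_i$ and every other example as negative. It accepts if the learner outputs a circuit that agrees with $Z$ on at least $3N/4$ of the $x(i)$. This takes polynomial time.

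If $Z$ is the truth table of some $F_\rho$, the simulation is exact. The distinguisher then accepts with probability at least $3/4$.

If $Z$ is uniform, at least $9N/10$ entries are never read by the learner. Conditioned on its view, these entries are independent and uniform. Acceptance requires errors on at most a $5/18$ fraction of them, which has probability $2^{-\Omega(N)}$ by Hoeffding's inequality. This contradicts Lemma 9(1). □

**Theorem 2.** *Suppose that Assumption 1 holds, and let $\varepsilon>0$. No algorithm PAC-learns 2-quasi-Horn sentences with membership queries in time $2^{(1-\varepsilon)k}\,\mathrm{poly}(m,n)$, where $k$ is the number of non-Horn clauses.*

**Proof:** Suppose that the time is at most $2^{(1-\varepsilon)k}(m+n)^c$. Choose $t>3c/\varepsilon$, and take every $r_j=1$, so that $k=t\log\lambda$. On $\varphi_\rho$ the algorithm takes time $O(\lambda^{(1-\varepsilon)t+3c})=o(\lambda^t)$. This contradicts Lemma 10. □

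To state the full classification, we allow clauses of different sizes.

**Definition 5.** *A* profile *assigns to each $n\ge2$ a finite list $p_1,\dots,p_k$ of integers between $2$ and $n$. Let $B(n)$ be their product. A sentence over $n$ variables* fits *the profile if its non-Horn clauses can be matched with distinct entries of the list, so that a clause matched with $p_j$ has at most $p_j$ positive literals.*

**Theorem 3.** *Consider the class of sentences that fit a given profile. If $B(n)$ is bounded by a polynomial, the class is exactly identifiable in polynomial time. Otherwise, under Assumption 1, it is not PAC-learnable in polynomial time with membership queries.*

**Proof:** The first statement follows from Theorem 1.

For the second, suppose that a learner takes time at most $(m+n)^c$, with $c$ a positive integer. Put $t=4c+1$. There are infinitely many $n$ with $B(n)\ge n^{2t}$. For such an $n$, let $\lambda$ be the largest power of 2 with $\lambda^4\le n$, and put
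$$r_j=\min(\lfloor\log p_j\rfloor,\log\lambda).$$
For large $n$ we have $\log\lambda\ge(\log n)/5$. Since $2\le p_j\le n$, this gives $r_j\ge(\log p_j)/5$, and hence
$$\sum_j r_j\ \ge\ \frac{2t\log n}{5}\ \ge\ t\log\lambda .$$

Discard some of the $r_j$, and reduce one more if necessary, so that their sum is exactly $t\log\lambda$. Apply Lemma 9, and pad each $\varphi_\rho$ to $n$ variables, forcing the new variables to be false.

For large $n$, the padded sentences fit the profile and have at most $2n$ clauses. Since $n<16\lambda^4$, the learner takes time $O(\lambda^{4c})=o(\lambda^t)$ on them. The padding is trivially simulated, so this contradicts Lemma 10. □

## 6. Conclusions

Polynomial-time learnability extends a measurable distance beyond Horn sentences. A clause with $p\ge2$ positive literals costs $\log p$, and Horn clauses cost nothing. A learner can afford a total cost of $O(\log n)$, and under Assumption 1 it can afford no more.

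One consequence is that two known positive results cannot simply be combined. Horn sentences are learnable, and so are conjunctions of $O(\log n)$ arbitrary clauses. By Theorem 3, however, a Horn sentence tolerates only a bounded number of arbitrary clauses.

We have not determined the exact exponent. For 2-quasi-Horn sentences, our bounds place the base of the exponential dependence on $k$ between 2 and 9. We also do not know whether the same time bound can be achieved with hypotheses in conjunctive normal form.

Finally, Corollary 1 allows any number of non-Horn clauses if they mention only $O(\log n)$ variables. It would be interesting to know whether it suffices that their *positive* literals involve only $O(\log n)$ variables.
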